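\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\pv}{\operatorname{p.v.}}
\newcommand{\id}{\mathrm{id}}

\title{Reversing dephasing: approximate control of a continuum model of coupled circadian clocks by signed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Light and food act on whole populations of clock cells, whose natural frequencies differ. We ask which states these common signals can produce in the continuum limit of the two-population Kuramoto model of Huang, Zhang and Braun. Suppose that the phase response curve $M$ is $C^2$, has exactly two zeros, both simple, and satisfies $\pv\int d\phi/M\neq0$. This excludes sinusoids and includes the default curve of the model. We prove that two scalar inputs of unrestricted sign and size can approximate, in measure, any orientation-preserving rearrangement of the phases, prescribed separately for each frequency and each population. This holds in arbitrarily short time, at every coupling strength, and from every state with bounded phase densities. The key step uses mode locking to run dephasing backward. For uncoupled cells with positive frequencies, arbitrarily dim nonnegative light gives the same control, in long time, if and only if the Lipschitz response curve has least period $2\pi$ and is not a sinusoid. In both controllable settings, no finite-dimensional differential equation predicts the order parameter with worst-case error below $1$, the error of always predicting zero.
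\end{abstract}

\section{Introduction}

A mammal keeps time with a large number of cellular oscillators. Those in the brain respond mainly to light, and those in other organs respond mainly to food. Any intervention against circadian misalignment must therefore work with a few signals that are broadcast to many different cells. This leads to a basic question: which states of the circadian system can such signals produce?

Huang, Zhang and Braun~\cite{HZB} described the central and peripheral clocks as two coupled Kuramoto populations. Each is driven through a phase response curve with two harmonics, following~\cite{Hannay}. They used the Ott--Antonsen ansatz~\cite{OA} to obtain four mean-field equations, studied how aging slows re-entrainment, and proposed the design of meal schedules as a next step. For a sinusoidal response curve, the cells of each frequency move by M\"obius transformations~\cite{WS,MMS}. The reachable states are then tightly constrained, and the four equations are exact for Lorentzian populations that start from incoherence. With a second harmonic the ansatz is no longer invariant: the equation for the first moment $Z_1$ contains $\overline{Z_1}$ where invariance would require $1/Z_1$. Approximate closures for several harmonics can nevertheless be accurate for noisy identical oscillators~\cite{Tokunaga}. One might thus expect the second harmonic to change the reachable states only slightly.

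Earlier work on control does not settle the question. Finite collections of uncoupled phase oscillators can be controlled because their free motion is recurrent~\cite{LDR}, but a continuum of frequencies dephases and never returns. The phase distribution of identical oscillators can be shaped by a common input~\cite{KZA,MM,IKI}, and periodic inputs can assign phases to heterogeneous oscillators within the locking range~\cite{ZNKL,SZH}. Controllability of a continuum is known for classes of systems without drift~\cite{ABS} and for spin ensembles~\cite{LK,BCR,RABS}. Spins can be flipped, which reverses their dephasing. Phase oscillators cannot be flipped, since every input preserves the orientation of the circle. They do show partial echoes~\cite{OPAG}, but we know of no earlier method that reverses their dephasing to arbitrary accuracy.

We make four contributions. First, we show that the dephasing of uncoupled cells can be reversed by a dim flicker played in a loop, provided the response curve is Lipschitz, has least period $2\pi$ and is not a sinusoid (Proposition~\ref{prop:rev}). Second, we deduce that these are exactly the Lipschitz curves for which dim light approximately controls an uncoupled continuum, assuming positive frequencies or a curve of nonzero mean (Theorem~\ref{thm:dim}). Third, and this is the main result, we prove approximate controllability of the coupled two-population model at every coupling strength. Here the response curve has two simple zeros and satisfies one explicit inequality, the initial phase densities are bounded, and the inputs may be negative and large (Theorem~\ref{thm:main}). Finally, we show that in both settings every finite-dimensional reduction fails completely on some admissible schedule (Theorem~\ref{thm:nogo}).

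\section{Method: reversing the dephasing of a continuum of clocks}\label{sec:method}

Let $\T=\R/2\pi\mathbb Z$. For $p\in\{L,F\}$, let $f_p(\omega,\phi,t)$ be the density of the light-entrained or food-entrained cells. Its frequency marginal is a probability measure $\mu_p=g_p(\omega)\,d\omega$, and its order parameter is $Z_p=\iint e^{i\phi}f_p\,d\omega\,d\phi$. The continuum model of~\cite{HZB} is $\partial_tf_p+\partial_\phi(v_pf_p)=0$, where
\begin{equation}\label{eq:model}
v_p=\omega+\Gamma_p(\phi,t)+u_p(t)M(\phi),\qquad
\begin{aligned}
\Gamma_F&=\operatorname{Im}\big[(K_{FF}Z_F+K_{LF}e^{i\alpha}Z_L)e^{-i\phi}\big],\\
\Gamma_L&=\operatorname{Im}\big[(K_{LL}Z_L+K_{FL}e^{-i\alpha}Z_F)e^{-i\phi}\big].
\end{aligned}
\end{equation}
Here $u_F$ is the food stimulus, and $u_L$ is the light stimulus multiplied by the light sensitivity. A \emph{schedule} is a bounded, piecewise continuous input on a finite time interval. For Lipschitz $M$ the model has a unique solution, transported by the flow of $v_p$; see~\cite{Lan}. We use no ansatz.

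Let $\mathcal H$ be the group of orientation-preserving homeomorphisms of $\T$, with the uniform distance $d$, and let $\rho_x$ be rotation by $x$. A schedule moves the cells of frequency $\omega$ by a map $\Phi_\omega\in\mathcal H$, which we call its \emph{flow}. Given a probability measure $\mu=g\,d\omega$, let $\mathcal G$ be the set of measurable families $(\Phi_\omega)$, with convergence in $\mu$-measure. It is a topological group under composition. We write $e^{tX}$ for the flow of a vector field $X$, and $[X,Y]=XY'-X'Y$.

In this section we consider one uncoupled population under dim light:
\begin{equation}\label{eq:free}
\dot\phi=\omega+u(t)Q(\phi),\qquad 0\le u\le\varepsilon.
\end{equation}
Let $\mathcal S\subset\mathcal G$ be the closure of the flows of its schedules. Since schedules can be concatenated, $\mathcal S$ is a semigroup. A \emph{sinusoid} is a function $\sigma+A\sin(\phi+\zeta)$. We call $Q$ \emph{multiharmonic} if it is Lipschitz, has least period $2\pi$, and is not a sinusoid. Then at least two integers $k\ge1$ have $\widehat Q(k)\ne0$, and the set of all such $k$ has greatest common divisor $1$.

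Assume for the rest of the section that $Q$ is multiharmonic and that $\mu$ is carried by $\Omega=\{b\le|\omega|\le B\}$, where $0<b<B$. Fix a background light level $\bar u>0$ with $2\bar u\le\varepsilon$ and $\bar u\|Q\|_\infty\le b/2$.

\begin{proposition}[Reversal of dephasing]\label{prop:rev}
Under these assumptions, $e^{-\tau(\omega+\bar uQ)}\in\mathcal S$ for every $\tau>0$.
\end{proposition}

The idea is that rotations become periodic when they are rounded to a grid. We construct a loop of light that almost rounds the phases of most cells to a fine grid. Repeating the loop then returns these cells close to their initial phases. If we stop a time $\tau$ early, the net effect is to run their clocks backward by $\tau$.

A fine grid requires high harmonics, and the background light supplies them. Define
\[
\lambda(\omega)=\left(\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{\omega+\bar uQ}\right)^{-1},
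\qquad
\Theta_\omega(\phi)=\int_0^\phi\frac{\lambda(\omega)\,d\phi'}{\omega+\bar uQ(\phi')}.
\]
The function $\lambda$ is strictly increasing on $\Omega$, with $b/2\le|\lambda|\le2B$, and $1/3\le\Theta_\omega'\le3$. In the phase $\theta=\Theta_\omega(\phi)$, equation~\eqref{eq:free} reads
\begin{equation}\label{eq:theta}
\dot\theta=\lambda+(u-\bar u)P_\omega(\theta),\qquad P_\omega=(\Theta_\omega'Q)\circ\Theta_\omega^{-1}.
\end{equation}
The curves $P_\omega$ are uniformly bounded and uniformly Lipschitz.

\begin{lemma}\label{lem:harm}
There are arbitrarily large integers $q$ such that $\widehat P_\omega(q)\neq0$ for all but finitely many $\omega\in\Omega$.
\end{lemma}

\begin{proof}
The coefficient $\widehat P_\omega(q)=\frac1{2\pi}\int(\Theta_\omega')^2Qe^{-iq\Theta_\omega}\,d\phi$ depends on $\omega$ only through $z=\bar u/\omega$. It is real-analytic for $|z|<1/\|Q\|_\infty$, and $\Omega$ corresponds to a compact subset of this interval. It therefore suffices to find one $z$ for which $P$ is not a trigonometric polynomial. At $z=0$ we have $P=Q$, so we may assume that $Q$ is a trigonometric polynomial. Let $m>j\ge1$ be its two highest harmonics.

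Fix a small $z\ne0$, and put $V=1+zQ$ and $\mathrm{ad}\,Y=[V,Y]$. In the coordinate $\theta$, the vector field $V$ is constant and $Q$ becomes $P$. If $P$ were a trigonometric polynomial, the fields $\mathrm{ad}^nQ$ would therefore span a finite-dimensional space.

Now $\mathrm{ad}\,Q=Q'$ and $\mathrm{ad}\,V=0$. Hence $\mathrm{ad}^{n+1}Q=\mathrm{ad}^nY$ for $n\ge1$, where $Y=Q'-imV/z$ has highest frequency $j$. If a field has highest frequency $l\ne m$, then $\mathrm{ad}$ raises that frequency to $l+m$ and multiplies its coefficient by $i(l-m)z\widehat Q(m)\neq0$. Since $j+nm$ never equals $m$, the field $\mathrm{ad}^nY$ has highest frequency $j+nm$. The span is thus infinite-dimensional.
\end{proof}

Next we drive one harmonic at a time. Let $I$ be an open interval of length at most $b/2$ with closure in $(0,\infty)$. Let $\chi$ be smooth, positive on $I$ and zero elsewhere, and let $v$ be the real Schwartz function with $\int v(t)e^{iyt}dt=\chi(|y|)$. A \emph{burst} is the input $u=\bar u+sv(t)$ for $|t|\le1/s$. It is admissible for small $s>0$. Integrating~\eqref{eq:theta} in the variable $\theta-\lambda t$ shows that its flow is $\rho_{\lambda/s}\,h_s\,\rho_{\lambda/s}$, where
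\[
h_s(\theta)=\theta+sX(\theta)+O(s^2),\qquad
X(\theta)=\int v(t)P_\omega(\theta+\lambda t)\,dt=\sum_k\chi(|k\lambda|)\widehat P_\omega(k)e^{ik\theta}.
\]
The error is uniform in $\theta$. Since $|\lambda|\ge b/2$, at most one $k\ge1$ has $k|\lambda|\in I$. We call it the \emph{resonant harmonic} of the cell. Thus $X=A\cos(k\theta+\theta_0)$ with $A=2\chi(k|\lambda|)|\widehat P_\omega(k)|$. If there is no resonant harmonic, then $X=0$ and we set $A=0$.

A \emph{block} consists of $n=\lfloor T_0/s^2\rfloor$ bursts, with waits at the level $\bar u$ before, between and after them. Its flow has the form
\[
G=\rho_{x_n}h_s\,\rho_{x_{n-1}}\cdots h_s\,\rho_{x_0}.
\]
We first treat the angles $x_i$ as independent and uniform on $\T$. Random waiting times will justify this later. The next lemma is a form of the known clustering of oscillators by common noise~\cite{TT,NAK}. We write $|J|$ for the length of an arc $J$.

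\begin{lemma}\label{lem:block}
Fix $\omega$ and $T_0$. For every arc $J$ we have $\E|G(J)|=|J|$. As $s\to0$ and $|J|\to\ell$, the length $|G(J)|$ converges in law to $D_{T_0}$, where
\[
dD_t=\sqrt2\,A\sin(kD_t/2)\,dW_t,\qquad D_0=\ell.
\]
If $A=0$, then $D_t=\ell$. If $A>0$, then $|D_t-\ell|\le2\pi/k$ for all $t$, and $D_t$ converges almost surely to a multiple of $2\pi/k$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Each burst changes the current length $D$ to $h_s(x+D)-h_s(x)$, where $x$ is uniform and independent of the past, and $h_s$ is lifted to $\R$. The increment has mean zero because $h_s-\id$ is periodic. Uniformly in $D$, it has size $O(s)$ and variance $2s^2A^2\sin^2(kD/2)+O(s^3)$.

We use the standard diffusion approximation~\cite[Theorem 11.2.3]{SV}. Suppose that Markov chains with time step $s^2$ have centered jumps of size $O(s)$ and variance $s^2\varsigma(D)^2+o(s^2)$, uniformly in $D$, with $\varsigma$ bounded and Lipschitz. If their starting points converge, they converge in law to the solution of $dD=\varsigma(D)\,dW$. This gives the stated limit.

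By uniqueness, $D_t$ cannot cross a zero of $\sin(kD/2)$. It is thus a bounded martingale, so it converges and has finite quadratic variation $\int_0^\infty2A^2\sin^2(kD_t/2)\,dt$. For $A>0$ the limit must be a zero of $\sin(kD/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
Fix a small $\delta>0$, and take a large $q$ from Lemma~\ref{lem:harm}. Cut $[qb/2,2qB]$ into intervals $I_1,\dots,I_N$ of length at most $b/2$, where $N\ge2$. The \emph{loop} consists of one block for each interval, with independent angles. Its flow is $\Pi=G_N\cdots G_1$. For all but finitely many $\omega$, some block $G_{j_*}$ has resonant harmonic $q$ and $A>0$. Fix such an $\omega$.

\emph{Step 1: every orbit of $\Pi$ is nearly dense.}
Choose $m$ so that, for uniform $y$, the set $\{0,y,\dots,my\}$ meets every closed arc of length $\delta$ with probability at least $1-\delta$. The resonant harmonics of the cell in different blocks are distinct, and all are at least $qb/(4B)$. The changes of length in different blocks are orthogonal martingale increments. Lemma~\ref{lem:block} therefore gives, for every $T_0$,
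\[
\limsup_{s\to0}\ \sup_J\ \E\big(|\Pi(J)|-|J|\big)^2\le\sum_{k\ge qb/(4B)}\Big(\frac{2\pi}k\Big)^2 .
\]
The right side tends to zero as $q\to\infty$.

Take a grid of spacing at most $\delta/(2m)$, and apply Chebyshev's inequality to the arcs from $0$ to the grid points. We can fix $q$, depending only on $\delta$, $b$ and $B$, so that the following holds for every $T_0$ and all sufficiently small $s$. With probability at least $1-\delta$, none of these arcs changes length by more than $\delta/(2m)$. By monotonicity, $d(\Pi,\rho_y)\le\delta/m$ on this event, where $y=\Pi(0)$. Hence $d(\Pi^i,\rho_{iy})\le\delta$ for $i\le m$. Since $y$ is uniform, with probability at least $1-2\delta$ every orbit of $\Pi$ meets every closed arc of length $3\delta$.

\emph{Step 2: $\Pi$ has a periodic orbit.}
Choose an integer $n_1$ with $\eta=2\pi/n_1\le\delta/q^2$, and write $G=G_{j_*}$. Take $T_0$ large and then $s$ small. By Lemma~\ref{lem:block}, with probability at least $1-\delta$ each of the lengths $|G([0,i\eta])|$, $0\le i\le n_1$, is within $\eta$ of a multiple of $2\pi/q$. That multiple is nondecreasing in $i$ and runs from $0$ to $2\pi$, so it changes at most $q$ times. Call $[i\eta,(i+1)\eta]$ \emph{bad} if it changes there. Outside the bad arcs, $G$ takes values in the union $\mathcal V$ of the $q$ disjoint closed arcs of length $2\eta$ centered at the points $G(0)+2\pi l/q$.

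The map $\Pi$ is conjugate to $GH$, where $H=G_{j_*-1}\cdots G_1G_N\cdots G_{j_*+1}$. The map $H$ is independent of $G$, preserves expected lengths, and ends with an independent uniform rotation. Given $G$, the image under $H$ of one arc of $\mathcal V$ thus meets one given bad arc with probability at most $3\eta/2\pi<\eta$. There are at most $q^2$ such pairs. So with probability at least $1-2\delta$ we have $GH(\mathcal V)\subset\mathcal V$. In that case some arc of $\mathcal V$ is mapped into itself by an iterate of order at most $q$. Hence $\Pi$ has a periodic orbit of period at most $q$.

\emph{Step 3: one loop for most cells.}
If the conclusions of both steps hold, $\Pi^{q!}$ fixes every point of an orbit whose gaps have length at most $3\delta$. It maps each gap to itself, so
\begin{equation}\label{eq:return}
d(\Pi^{q!},\id)\le3\delta .
\end{equation}
Let $p(\omega)$ be the probability that~\eqref{eq:return} fails. We have shown that $\limsup_{T_0\to\infty}\limsup_{s\to0}p(\omega)\le4\delta$ for almost every $\omega$. Two applications of Fatou's lemma along sequences give $T_0$ and $s$ with $\int p\,d\mu\le5\delta$. The number of waits is now fixed.

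Draw the waiting times independently and uniformly from $[\tau,\tau+T_1]$. For each $\omega$, the angles $x_i$ are then independent, and each is within $4\pi/(bT_1)$ of uniform in total variation. For large $T_1$, Fubini's theorem gives one choice of waiting times for which~\eqref{eq:return} holds outside a set of $\mu$-measure at most $6\delta$.

Play this loop $q!$ times and omit the last $\tau$ units of the final wait. The flow in the coordinate $\theta$ is $\rho_{-\lambda\tau}\Pi^{q!}$. Outside the exceptional set, the flow in the coordinate $\phi$ is therefore within $9\delta$ of $\Theta_\omega^{-1}\rho_{-\lambda\tau}\Theta_\omega=e^{-\tau(\omega+\bar uQ)}$.
\end{proof}

\section{Results: the states that light and food can reach}

\subsection{Uncoupled cells under dim light}

Once dephasing can be undone, different frequencies can be addressed separately.

\begin{theorem}\label{thm:dim}
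Let $Q$ be Lipschitz, let $\varepsilon>0$, and let $g$ be a probability density. Suppose that $g$ vanishes on $(-\infty,0)$ or that $Q$ has nonzero mean. Then the flows of~\eqref{eq:free} are dense in $\mathcal G$ if and only if $Q$ is multiharmonic.
\end{theorem}

Some condition is needed when frequencies of both signs occur, since an odd $Q$ forces $\Phi_{-\omega}(\phi)=-\Phi_\omega(-\phi)$.

\begin{proof}
If $Q$ is a sinusoid, every flow is M\"obius. If $Q$ has period $2\pi/m$ with $m\ge2$, every flow commutes with $\rho_{2\pi/m}$. In both cases the flows lie in a closed proper subgroup of $\mathcal H$, so they are not dense.

Let $Q$ be multiharmonic. After discarding a set of small measure, we may assume that $\mu$ is carried by $\Omega$ as in Section~\ref{sec:method}. If the frequencies are positive, we take $\Omega=[b,B]$. We use the Lie saturation method~\cite{Jur}.

Consider bounded measurable fields $X(\omega,\phi)$ that are uniformly Lipschitz in $\phi$. Let $\mathcal C$ consist of those with $e^{tX}\in\mathcal S$ for all $t\ge0$. Convergence for almost every $\omega$ implies convergence in $\mathcal G$, so the usual limit formulas for flows can be applied one frequency at a time. By the Trotter product formula, $\mathcal C$ is a convex cone. By Gronwall's inequality, it is closed in this class of fields under convergence that is uniform in $\phi$ for almost every $\omega$. Let $\mathcal A$ be the complexification of the vector space $\mathcal C\cap(-\mathcal C)$. By the commutator formula for flows, the trigonometric polynomials in $\mathcal A$ form a Lie algebra. With $e_k=e^{ik\phi}$, we have $[e_j,e_k]=i(k-j)e_{j+k}$.

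The cone $\mathcal C$ contains $\omega$ and $\omega+2\bar uQ$. By Proposition~\ref{prop:rev} it also contains $-(\omega+\bar uQ)$. Hence $\omega,Q\in\mathcal A$. If $X\in\mathcal A$, conjugation by $\rho_{\omega t}$ gives $X(\omega,\phi+\omega t)\in\mathcal A$ for all real $t$. Integrating against a Schwartz function of $t$, we obtain
\begin{equation}\label{eq:mult}
\sum_k\chi(k\omega)\,\widehat X(\omega,k)\,e_k\in\mathcal A
\end{equation}
for all $\chi\in C_c^\infty(\R)$. The sum is finite because $|\omega|\ge b$. By bounded pointwise limits, \eqref{eq:mult} holds for every bounded Borel $\chi$ of compact support.

\emph{Claim. If the indicator $1_I(\omega)$ of a Borel set $I\subset\Omega$ lies in $\mathcal A$, then $\beta(\omega)e_k\in\mathcal A$ for every $k\in\mathbb Z$ and every bounded Borel $\beta$ that vanishes outside $I$.}

Let $\mathcal K=\{k:1_Ie_k\in\mathcal A\}$. This set is symmetric and contains $0$. Conjugation gives $Q(\phi+t1_I)\in\mathcal A$, and integration against $e^{-ikt}$ over a period shows that $\mathcal K$ contains every harmonic of $Q$. Taking brackets shows that $\mathcal K$ is closed under sums of distinct elements. If $0\ne j\in\mathcal K$, there is $k\in\mathcal K\setminus\{0,\pm j\}$, and so $2j=(j+k)+(j-k)\in\mathcal K$. Thus $\mathcal K$ is a subgroup, and it equals $\mathbb Z$ because the harmonics of $Q$ have greatest common divisor $1$. Applying~\eqref{eq:mult} to $1_Ie_k$ gives $\beta e_k\in\mathcal A$ for $k\ne0$. Finally, $[\beta e_{-1},1_Ie_1]=2i\beta$. This proves the claim.

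If $Q$ has nonzero mean, take $X=Q$ and $\chi=1_{\{0\}}$ in~\eqref{eq:mult}. The claim then applies to $I=\Omega$.

If $\Omega=[b,B]$, let $k_1$ be the lowest positive harmonic of $Q$. Put $b_n=b(1+1/k_1)^n$ and $I_n=[b_n,b_{n+1})\cap\Omega$. Suppose that the claim applies to $I_0,\dots,I_{n-1}$. Take $X=Q$ in~\eqref{eq:mult}, with $\chi$ the indicator of $[k_1b_n,k_1b_{n+1})$. The term $k=k_1$ is $\widehat Q(k_1)1_{I_n}e_{k_1}$. Every other term is supported in $\omega<b_n$ and so already lies in $\mathcal A$. Hence $1_{I_n}e_{k_1}\in\mathcal A$, and its bracket with its complex conjugate gives $1_{I_n}\in\mathcal A$. Finitely many steps cover $\Omega$.

In either case $\mathcal A$ contains $1_IX$ for every Borel $I\subset\Omega$ and every trigonometric polynomial $X(\phi)$. Products of the flows $e^{X}$ are dense in $\mathcal H$, because smooth diffeomorphisms are dense and each is the flow of a time-dependent vector field. Thus $\mathcal S$ contains all measurable families with finitely many values. These are dense in $\mathcal G$.
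\end{proof}

As an example, take a Lorentzian $g$ of width $\gamma$, uniform initial phases, and the response curve used in~\cite{HZB}:
\begin{equation}\label{eq:prc}
\sigma-A_1\sin(\phi+\zeta_1)-A_2\sin(2\phi+\zeta_2),\qquad \sigma A_1\ne0 .
\end{equation}
If $A_2=0$, the Ott--Antonsen equation is exact and gives $|Z|\le\varepsilon|A_1|/(2\gamma)$ for every schedule. If $A_2\ne0$, we can use Theorem~\ref{thm:dim} to approximate a homeomorphism that maps most of the circle into a short arc. The supremum of $|Z|$ over schedules is then $1$, however small $\varepsilon$ and $A_2$ are.

\subsection{Coupled central and peripheral clocks}

We return to the full model~\eqref{eq:model} and assume that
\begin{equation}\label{eq:H}
M\in C^2(\T)\text{ has exactly two zeros, both simple, and }\pv\int_\T\frac{d\phi}{M(\phi)}\neq0 .
\end{equation}
The last condition is open and dense among curves with two simple zeros. It fails for sinusoids, since $\pv\int d\phi/(p_0-\cos\phi)=0$ for $|p_0|<1$.

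Condition~\eqref{eq:H} is easy to check for two harmonics. Suppose that
\[
M=(p_0-\cos y)(p_1+p_2\cos y+p_3\sin y),\qquad |p_0|<1,\quad p_1>\sqrt{p_2^2+p_3^2},
\]
where $y$ is a shifted phase. Taking the residue at the zero in the upper half-plane shows that the principal value has the sign of $p_0+p_1p_2/(p_2^2+p_3^2)$. The default curve of~\cite{HZB} is~\eqref{eq:prc} with $(\sigma,A_1,A_2,\zeta_1,\zeta_2)=(0.05,0.4,0.2,0.2,-1.8)$. To three decimals it has $y=\phi-1.515$ and $(p_0,p_1,p_2,p_3)=(0.428,0.557,0.377,0.134)$, so it satisfies~\eqref{eq:H}.

Define the frequency shifts $\Delta_F=K_{LF}\sin\alpha$ and $\Delta_L=-K_{FL}\sin\alpha$.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:H}. Let $g_L,g_F$ be probability densities on $\R$, let $\Psi^L,\Psi^F:\R\to\mathcal H$ be measurable, and let $T,\delta,C>0$. There is a pair of real-valued schedules $u_L,u_F$, of common duration less than $T$, with the following property. For every $\alpha$, all coupling constants of absolute value at most $C$, and all initial densities with $f_p(\omega,\phi,0)\le Cg_p(\omega)$, the flows $\Phi^p$ of~\eqref{eq:model} satisfy
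\[
\mu_p\big\{\omega:\ d(\Phi^p_\omega,\Psi^p_{\omega+\Delta_p})>\delta\big\}<\delta,\qquad p=L,F.
\]
\end{theorem}

For fixed parameters, the shift $\Delta_p$ only relabels the target. A phase law without atoms can be carried to any other law by a monotone map, and such a map is almost everywhere a limit of homeomorphisms. Each population can therefore be steered weakly close to \emph{any} joint law of frequency and phase with marginal $\mu_p$. If the targets do not depend on frequency, the same schedules realize them for all couplings bounded by $C$. In particular, they are unaffected by the reductions of $K_{LF}$ and $K_{LL}$ that represent aging in~\cite{HZB}. Both inputs are needed: if $u_F=0$, the peripheral flows are M\"obius whatever the light does.

The proof removes the coupling by squeezing. A strong pulse gathers nearly all cells at the attracting zero of $M$. There the coupling only shifts the frequencies by $\Delta_p$, while the frequency differences continue to act. The opposite pulse then magnifies their effect. Conjugating a short free evolution by large pulses is a familiar way to speed up quantum systems~\cite{Arenz,BP}; here it also suppresses the interaction.

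Let $a$ and $r$ be the zeros of $M$, with $M'(a)=-\nu_+<0$ and $M'(r)=\nu_->0$. Write $E_s=e^{sM}$ and $Y_s=e^{-\nu_+s}/E_s'$.

\begin{lemma}\label{lem:Y}
The functions $Y_s$, $s\ge0$, are uniformly bounded and uniformly Lipschitz. As $s\to\infty$ they converge uniformly to a function $Y_+\ge0$ that vanishes only at $r$ and has $Y_+(a)=1$. Away from $a$ and $r$, the function $y_+=Y_+/|M|$ satisfies $y_+\circ E_t=e^{\nu_+t}y_+$.
\end{lemma}

\begin{proof}
We have
\[
Y_s(\theta)=\exp\Big(-\int_0^s\big[M'(E_t\theta)+\nu_+\big]\,dt\Big).
\]
The integrand is positive near $r$ and decays exponentially once the orbit is near $a$. The time spent elsewhere is uniformly bounded. Hence $Y_s$ is uniformly bounded and converges pointwise, with a positive limit except at $r$. The identity $Y_s(\theta)=Y_t(\theta)Y_{s-t}(E_t\theta)$ gives
\[
Y_s'(\theta)=-\int_0^sM''(E_t\theta)\,e^{-\nu_+t}\,Y_{s-t}(E_t\theta)\,dt .
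\]
This is uniformly bounded, so the convergence is uniform. Letting $s\to\infty$ in the same identity, and using $E_t'=(M\circ E_t)/M$, proves the last assertion.
\end{proof}

The lemma applied to $-M$ gives a Lipschitz function $Y_-\ge0$ that vanishes only at $a$ and has $Y_-(r)=1$. The function $y_-=Y_-/|M|$ satisfies $y_-\circ E_t=e^{-\nu_-t}y_-$.

For the rest of this subsection, define $\mathcal G$ using an everywhere positive density on $\R$. Let $\mathcal R\subset\mathcal G\times\mathcal G$ be the set of pairs $(\Psi^L,\Psi^F)$ for which the conclusion of Theorem~\ref{thm:main} holds for all $T,\delta,C$.

\begin{lemma}\label{lem:squeeze}
The set $\mathcal R$ is a closed semigroup. It contains $(E_{s_L},E_{s_F})$ for all real $s_L,s_F$, and $(e^{t_L\omega Y_\pm},e^{t_F\omega Y_\pm})$ for all $t_L,t_F\ge0$.
\end{lemma}

\begin{proof}
A set that is small for the reference measure has small $\mu_p$-measure after any shift of size at most $C$, uniformly in the shift. Hence $\mathcal R$ is closed. For products, use
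\[
d(\Phi_2\Phi_1,\Psi_2\Psi_1)\le d(\Phi_2,\Psi_2)+d(\Psi_2\Phi_1,\Psi_2\Psi_1).
\]
Outside a small set of frequencies, the maps $\Psi_2$ have a common modulus of continuity. So we can choose the first schedule to make the last term small. After that schedule, $f_p\le C'g_p$ with $C'=C\max_p\exp\int(2C+|u_p|\,\|M'\|_\infty)\,dt$. We then choose the second schedule for the constant $C'$.

Put $U_p(t)=\int_0^tu_p$ and write $\phi=E_{U_p(t)}(\theta)$. The equation of a cell becomes
\[
\dot\theta=\frac{\omega+\Gamma_p}{E'_{U_p(t)}(\theta)},\qquad |\Gamma_p|\le2C .
\]
During a rectangular pulse of fixed area $s_p$, the change in $\theta$ tends to zero with the duration, uniformly for bounded $\omega$. This gives $(E_{s_L},E_{s_F})\in\mathcal R$.

Now let $t_L,t_F>0$, and put $s_p=s+\nu_+^{-1}\log t_p$ with $s\to\infty$. Apply pulses of area $s_p$, wait a time $e^{-\nu_+s}$ with zero input, and apply pulses of area $-s_p$. Choose the pulses so short that they change $\theta$ by $o(1)$ for bounded $\omega$. The total duration tends to zero, and $\theta=\phi$ at the beginning and at the end. Rescaling the wait to $0\le t\le1$ gives
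\begin{equation}\label{eq:wait}
\dot\theta=t_p(\omega+\Gamma_p)\,Y_{s_p}(\theta).
\end{equation}

By Lemma~\ref{lem:Y}, $Y_{s_p}(\theta)\le C_0|\theta-r|+o(1)$ for a constant $C_0$. Fix $B,\eta>0$. By Gronwall's inequality, cells with $|\omega|\le B$ that start at distance at least $\eta$ from $r$ keep $\theta$ at a fixed positive distance from $r$ when $s$ is large. During the wait, their true phases $E_{s_p}(\theta)$ therefore tend to $a$ uniformly. The other cells have mass at most $2C\eta+\mu_p\{|\omega|>B\}$. Since $B$ and $\eta$ are arbitrary, $Z_L$ and $Z_F$ tend to $e^{ia}$ uniformly during the wait.

It follows that $\Gamma_p(E_{s_p}\theta,t)\to\Delta_p$ uniformly for $\theta$ away from $r$. Near $r$, the factor $Y_{s_p}$ is small and $\Gamma_p$ is bounded. So the right side of~\eqref{eq:wait} converges to $t_p(\omega+\Delta_p)Y_+(\theta)$, uniformly in $\theta$, $t$ and bounded $\omega$. These estimates depend on the couplings and initial densities only through $C$. The flows converge by Gronwall's inequality. Reversing the signs of the pulses, with $\nu_-$ in place of $\nu_+$, gives the result for $Y_-$. Closedness allows $t_p=0$.
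\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal R_0\subset\mathcal G$ be the closed semigroup generated by the maps $E_s$, $s\in\R$, and $e^{t\omega Y_\pm}$, $t\ge0$. By Lemma~\ref{lem:squeeze}, $\mathcal R\supset\mathcal R_0\times\mathcal R_0$. We show that $\mathcal R_0=\mathcal G$.

Put $Y=\kappa(Y_++Y_-)>0$, with $\kappa$ chosen so that $\int_\T d\phi/Y=2\pi$. By the Trotter formula, $\mathcal R_0$ contains the flow of $\dot\phi=\omega Y+u(t)M$ for every schedule $u$. In the coordinate $x=\int_0^\phi d\phi'/Y$, this equation is
\[
\dot x=\omega+u(t)\widetilde M(x),\qquad \widetilde M=M/Y .
\]
By Theorem~\ref{thm:dim}, it suffices to show that $\widetilde M$ is multiharmonic and has nonzero mean.

The function $\widetilde M$ is Lipschitz. It is positive on one open arc and negative on the other, so its least period is $2\pi$. A $C^1$ change of coordinate preserves simple zeros and principal values at simple poles. Hence $\pv\int dx/\widetilde M=\pv\int d\phi/M\ne0$, and $\widetilde M$ is not a sinusoid.

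To compute the mean, parametrize each of the two arcs between $r$ and $a$ by $\phi=E_t(\phi_0)$. Their contributions to $\int\widetilde M\,dx=\int MY^{-2}\,d\phi$ have opposite signs, and their absolute values are
\[
\kappa^{-2}\int_{-\infty}^\infty\frac{dt}{\big(y_+(\phi_0)e^{\nu_+t}+y_-(\phi_0)e^{-\nu_-t}\big)^2}.
\]
The quantity $w=y_+^{1/\nu_+}y_-^{1/\nu_-}$ is constant on each arc. Choosing $\phi_0$ with $y_+(\phi_0)=1$ shows that the integral is a strictly decreasing function of $w$. So we need the two values of $w$ to differ.

Take instead $\phi_0$ at distance $\eta$ from $r$. Let $t_\eta=\int d\phi/|M|$ be its travel time to the point of the same arc at distance $\eta$ from $a$. Since $Y_-(r)=Y_+(a)=1$, we have $y_-(\phi_0)\sim1/(\nu_-\eta)$ and $y_+(\phi_0)\sim e^{-\nu_+t_\eta}/(\nu_+\eta)$ as $\eta\to0$. Therefore
\[
w=\lim_{\eta\to0}e^{-t_\eta}(\nu_+\eta)^{-1/\nu_+}(\nu_-\eta)^{-1/\nu_-}.
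\]
The ratio of the two values of $w$ is $\exp(-\pv\int d\phi/M)\ne1$. Thus $\widetilde M$ has nonzero mean.
\end{proof}

\subsection{Limits of finite-dimensional mean-field models}

Finally, we ask whether a larger set of mean-field equations could follow the population under all schedules. By a \emph{reduced model} we mean a system
\[
\dot x=\mathsf V(t,x,u(t)),\qquad x(0)=x_0\in\R^n,\qquad Z_{\rm red}(t)=\mathsf W(t,x(t)).
\]
We require that $\mathsf V$ be continuous and locally Lipschitz in $x$, and that solutions exist for all admissible schedules. The dimension $n$ and the function $\mathsf W$ are arbitrary. The model may be fitted to the parameters and to the initial state. The four equations of~\cite{HZB}, written in Cartesian coordinates, are an example.

\begin{theorem}\label{thm:nogo}
Fix the parameters and an initial state with $f\le Cg$ in each population, in either of two settings:
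\begin{enumerate}
\item[(a)] the coupled model~\eqref{eq:model} under~\eqref{eq:H}, with real-valued schedules shorter than a given $T>0$, and $Z=Z_L$ or $Z=Z_F$;
\item[(b)] the uncoupled model~\eqref{eq:free} under the hypotheses of Theorem~\ref{thm:dim}, with $Q$ multiharmonic and schedules $0\le u\le\varepsilon$ of any duration.
\end{enumerate}
Then every reduced model satisfies $\sup_{u,t}|Z(t)-Z_{\rm red}(t)|\ge1$.
\end{theorem}

The bound is sharp, since the prediction $Z_{\rm red}=0$ has error at most $1$. The proof stores $n+1$ numbers in the population, uses the Borsuk--Ulam theorem to find two histories that the reduced model confuses, and then drives them apart. This use of Borsuk--Ulam follows the theory of nonlinear widths~\cite{DHM}.

\begin{proof}
We work with the population whose order parameter is $Z$, and write $Q=M$ in case (a). We may assume $n\ge1$. Fix $\delta>0$, a phase $\phi_0$ with $Q(\phi_0)\ne0$, and $B$ with $\mu\{|\omega|>B\}<\delta$.

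For $\xi=(\xi_0,\dots,\xi_n)$ in the unit sphere $S^n$, put $m_\xi(\omega)=\sum_j\xi_je^{j\omega}$. Each $m_\xi$ has finitely many zeros. By compactness of $S^n$, there is $\eta>0$ such that $\mu\{|m_\xi|<\eta\}<\delta$ for all $\xi$. Let $\Lambda_\omega$ be the time-$\omega$ flow of $\sin(\phi-\phi_0)$. It fixes $\phi_0$ with derivative $e^\omega$.

Let $s>0$ be small. In case (a), a \emph{kick of strength} $z\in[-1,1]$ is the input $z/s$ for a time $s^2$, with zero input to the other population. In case (b), it is the input $\varepsilon(1+z)/2$ for a time $2s/\varepsilon$. A kick moves a cell with $|\omega|\le B$ and $\phi=\phi_0+O(s)$ by $szQ(\phi_0)+s\beta(\omega)+O(s^2)$, where $\beta$ does not depend on $z$.

Define a schedule $u^\xi$ as follows. First bring all but $\delta$ of the mass within $s^2$ of $\phi_0$. Then apply kicks of strengths $\xi_n,\dots,\xi_0$. Between consecutive kicks, apply a schedule whose flow is within $s^2$ of $\Lambda$ outside a set of frequencies of measure at most $\delta/n$. All pieces other than the kicks exist by Theorems~\ref{thm:dim} and~\ref{thm:main}, and can be chosen independently of $\xi$. In case (a) this is because the density at each stage has a bound that is independent of $\xi$; the pieces can also be made as short as we wish.

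After $u^\xi$, all but $3\delta$ of the mass lies within $C_1s^2$ of
\[
\psi_\xi(\omega)=\phi_0+s\beta(\omega)\sum_{j=0}^ne^{j\omega}+sQ(\phi_0)\,m_\xi(\omega)
\]
and has $|\omega|\le B$. The constant $C_1$ is independent of $s$ and $\xi$. Fix $s$ so small that the closed arcs of radius $C_1s^2$ around $\psi_\xi(\omega)$ and $\psi_{-\xi}(\omega)$ are disjoint whenever $|\omega|\le B$ and $|m_\xi(\omega)|\ge\eta$.

The schedules $u^\xi$ have a common duration and depend continuously on $\xi$ in the uniform norm. The final state of the reduced model is thus a continuous map $S^n\to\R^n$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\xi$.

Choose a measurable family in $\mathcal H$ that, whenever the two arcs are disjoint, sends the first within $\delta$ of $0$ and the second within $\delta$ of $\pi$. Append to both $u^\xi$ and $u^{-\xi}$ one schedule that realizes this family within $\delta$, outside a set of measure at most $\delta$. In case (a), the same schedule works for both states by the uniformity in Theorem~\ref{thm:main}. In each run, all but $5\delta$ of the mass ends within $2\delta$ of its target. The final order parameters are therefore within $12\delta$ of $1$ and of $-1$. The reduced model makes the same prediction in both runs, so one of its errors is at least $1-12\delta$.
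\end{proof}

\section{Discussion}

The low-dimensional description of Kuramoto populations suggests that light and food can set little more than a mean phase and an amplitude in each tissue. We have shown that this limitation comes from the sinusoidal response curve. With the default curve of~\cite{HZB}, two signed inputs can approximately set the phase distribution of each frequency class in both tissues, at any coupling strength. For uncoupled cells, arbitrarily dim light is enough. The schedules that achieve this are very different from a daily routine, so our results do not contradict the re-entrainment simulations of~\cite{HZB}. They do show that a reduced model cannot be trusted over all of the schedules considered here. An optimization that relies on one needs a restricted class of schedules and an error bound for that class.

Several questions remain. First, Theorem~\ref{thm:main} uses large inputs of both signs, so it describes the model and is not a usable treatment. We have not proved controllability by bounded nonnegative inputs at a fixed nonzero coupling. Couplings below the synchronization threshold are the natural place to start. Second, the loop in Proposition~\ref{prop:rev} is extremely long, and we have no useful estimate of the least time needed for a given accuracy. Third, our targets are reached at one instant, and we do not claim that they can be maintained. Lastly, real cells are noisy. Noise erases the fine structure in frequency on which the reversal depends, and it would be valuable to know how the dimension of an accurate reduced model grows as the noise decreases.

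\end{document}
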